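\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IR}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{Sharper Bounds for Asymptotic and Approximate Consensus\\ in Rooted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $n$ agents can approach a common value when an adversary
picks an arbitrary rooted communication graph in every round.
Write the optimal contraction rate of deterministic algorithms as
$2^{-1/\tau_n}$, so that $\tau_n$ is the number of rounds per bit of precision.
A lower bound of F\"ugger, Nowak, and Schwarz and the amortized midpoint
algorithm give $n-2\le\tau_n\le n-1$ for scalar values.
We prove that, in every dimension and as $n\to\infty$,
\[
n-\tfrac{17}{9}-o(1)\;\le\;\tau_n\;\le\;n-\tfrac74+o(1).
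\]
The same bounds hold for the leading coefficient of the decision time of
approximate consensus.
The lower bound is strictly larger than $n-2$ for every $n\ge4$.
The upper bound uses a full-information algorithm whose agents have identifiers
and know~$n$. Its analysis rests on a potential function for
indistinguishability chains.
\end{abstract}

\section{Introduction}

Agents solve \emph{asymptotic consensus} if their values tend to a single point
in the convex hull of their inputs. They solve \emph{approximate consensus} if
they stop at points of that hull that are at most $\varepsilon$ apart.
Both tasks remain feasible in networks too unstable for exact consensus.
This paper concerns their cost in the most unstable such networks.

\medskip\noindent
{\bf Solvability and Algorithms.}
Suppose each round's communication graph is chosen from a fixed set, the
\emph{network model}. Charron-Bost, F\"ugger, and Nowak~\cite{CBFN15} proved that
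asymptotic consensus is solvable exactly when all graphs in the set are rooted.
The set of all rooted graphs, which we call the \emph{rooted model}, is thus the
hardest solvable case.
For scalar values, their amortized midpoint algorithm~\cite{CBFN16} halves the
disagreement every $n-1$ rounds.
F\"ugger, Nowak, and Schwarz~\cite[Theorem~3]{FNS} showed that for $n\ge4$ no
algorithm has a contraction rate below $2^{-1/(n-2)}$.

\medskip\noindent
{\bf Contribution.}
We improve both bounds; see Table~\ref{tab}.

For $n\ge4$, every deterministic algorithm for the rooted model has contraction
rate at least the root $\rho_n\in(0,1)$ of
\begin{equation}\label{eq:rho}
2\rho^{2n-4}+\rho^{2n-3}+2\rho^{3n-6}=1
\end{equation}
(Theorem~\ref{thm:lower}). This amounts to $n-17/9+O(1/n)$ rounds per bit.

Our main result is that $n-7/4+o(1)$ rounds per bit suffice as $n\to\infty$, in
every dimension (Theorem~\ref{thm:upper}).
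The algorithm uses identifiers and knowledge of~$n$, and we do not restrict
message size or local computation.

Both results carry over to approximate consensus (Theorem~\ref{thm:approx}).
They reduce the gap of one round per bit to $5/36+o(1)$, but do not close it.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & lower bound & upper bound\\
\hline
\cite{FNS,CBFN16}, scalar values & $n-2$ & $n-1$\\
this paper, every dimension & $n-17/9-o(1)$ & $n-7/4+o(1)$\\
\hline
\end{tabular}
\caption{Rounds per bit of precision in the rooted model.}
\label{tab}
\end{table}

\noindent
{\bf Related work.}
For vector values, F\"ugger and Nowak~\cite{FN18} and Berber Aab, Melnyk, and
Schmid~\cite{BMS26} obtained contraction factors $\sqrt{7/8}$ and
$\sqrt{2d/(3d+1)}$ in non-split networks of dimension~$d$. These apply to the
rooted model once per $n-1$ rounds. Their algorithms are much simpler than ours.

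Several of our tools have precedents.
Fekete~\cite{Fek90} used chains of executions to bound convergence rates.
Hoest and Shavit~\cite{HS06} determined the complexity of approximate agreement
in the iterated snapshot model from the geometry of the set of views.
The role of roots in preserving indistinguishability is central
to~\cite{CGP15,WPRSS}, and the first two parts of Lemma~\ref{lem:break} are a
local form of the growth argument in~\cite{CBFN15}.
Valencies and the use of deaf agents come from~\cite{FNS}.
Agreeing approximately on one weight per agent, after securing a commonly known
input, is an idea used by Freitas, Kuznetsov, and Tonkikh~\cite{FKT22}.

\section{Dynamic System Model}

We use the model of~\cite{FNS}. The agents $[n]=\{1,\dots,n\}$ are deterministic
and proceed in rounds. In round~$t$, which leads from time $t-1$ to time~$t$,
each agent hears the states of its in-neighbors in a directed graph with all
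self-loops. The graph is arbitrary, except that it has a \emph{root}, an agent
with a path to every agent. An agent that hears only itself is \emph{deaf}.

Each agent holds a value in $\IR^d$, initially its input.
Asymptotic consensus requires that in every execution all values converge to a
common limit in the convex hull of the inputs.
The \emph{valency} of a configuration $C$ is the set of limits of executions
through~$C$; let $\delta(C)$ be its diameter.
The \emph{contraction rate} of an algorithm is the supremum of
$\limsup_t\delta(C_t)^{1/t}$ over its executions $C_0,C_1,\dots$

The \emph{view} of an agent at time~$0$ is its identifier and input. Its view at
time~$t$ is its identifier together with the views at time $t-1$ of its
in-neighbors in round~$t$. In any algorithm, states are functions of views.

\section{Chains and Breaks}

Consider a sequence $E_0,\dots,E_m$ of $T$-round executions, and call the pairs
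$(E_{j-1},E_j)$ \emph{links}.
For an interval $I$ of links, let $U_t(I)$ be the set of agents whose view at
time~$t$ is the same in all executions of~$I$, and let
$D_t(I)=[n]\setminus U_t(I)$.
The sequence is a \emph{chain} if $U_T$ is nonempty on every single link.

An agent lies in $U_t(I)$ exactly if its in-neighbors in round~$t$ are the same
throughout $I$ and all lie in $U_{t-1}(I)$. In particular
$U_t(I)\subseteq U_{t-1}(I)$. Also $U_t(I\cup J)=U_t(I)\cap U_t(J)$ whenever
$I\cup J$ is an interval.

Call $I$ \emph{stable} in round~$t$ if $U_t(I)=U_{t-1}(I)\ne\emptyset$.
A link that lies in no stable interval is a \emph{break} of round~$t$.

\begin{lemma}\label{lem:break}
Let $I$ and $X$ be intervals, and consider the breaks of round~$t$.
\begin{enumerate}
\item[(i)] If $I$ contains no break, then it lies in a stable interval, and so
$U_t(I)\ne\emptyset$.
\item[(ii)] If $X$ contains a break and $U_t(X)\neq\emptyset$, then
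$|D_{t-1}(X)|<|D_t(X)|$.
\item[(iii)] If $X$ contains a break, $D_t(X)=\{y\}$, and $I$ is adjacent to $X$
and contains no break, then $y\in U_t(I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $S$ is stable, then $U_t(S)$ is closed under taking in-neighbors in the
round-$t$ graph of each execution of~$S$. It therefore contains all roots of
these graphs. So if two stable intervals share an execution, their sets
intersect and their union is stable. This gives~(i).
Part~(ii) holds because $X$ is not stable.

For (iii), take a stable interval $S\supseteq I$.
By (ii), $D_{t-1}(X)=\emptyset$. Hence $U_{t-1}(S\cup X)=U_t(S)$, whereas
$U_t(S\cup X)=U_t(S)\setminus\{y\}$. As $S\cup X$ is not stable, $y\in U_t(S)$.
\end{proof}

\section{Lower Bound for Rooted Model: Short Chains}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $n\ge4$ and $d\ge1$, every asymptotic consensus algorithm for the rooted
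model has contraction rate at least $\rho_n$.
Moreover, $\rho_n>2^{-1/(n-2)}$ and $1/\log_2(1/\rho_n)=n-17/9+O(1/n)$.
\end{theorem}

\subsection{Extending a Chain}

We build chains round by round. At time~$t$, link~$j$ carries a nonempty
\emph{label} $M_j\subseteq U_t(\{j\})$.
To add a round, we first duplicate some executions, which inserts links with
label $[n]$. We then choose new labels $M'_j\subseteq M_j$.
For each agent~$i$ and each maximal interval $I$ of links whose new labels
contain~$i$, let $i$ hear exactly $\bigcap_{j\in I}M_j$ in all executions of~$I$.
In all other executions, $i$ hears everybody.
The new labels are then valid, and it only remains to check that the graphs are
rooted.

Call a step \emph{plain} on a part of the chain if consecutive new labels there
are disjoint and exactly one of any two consecutive labels shrinks.
Plain steps give rooted graphs. Indeed, consider the execution between two links,
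let $u$ be removed from one label, and let $r$ belong to the other. The agents in
the shrunken label hear~$u$, and all remaining agents, including~$u$, hear~$r$.

The chain consists of \emph{pieces}. Consecutive pieces share a link with a
singleton label, whose agent stays deaf on that link forever.
We write $\overline{ab}$ for $[n]\setminus\{a,b\}$, and similarly $\overline a$.

A \emph{pair} starts with labels $\{a\},\{b\}$, where $a\ne b$.
In one round it becomes $\{a\},\overline{ab},\{b\}$, and then the middle label
loses one agent per round. These steps are plain. After $n-3$ rounds in total,
the middle label has size two and the piece is a triple.

A \emph{triple} starts with labels $\{a\},\{y,c\},\{b\}$, where
$a,b\notin\{y,c\}$. Its left half evolves as follows, and its right half is the
mirror image with $b$ in place of~$a$.
\[
\begin{array}{ll}
\text{after round }1: & \{a\},\ \overline a,\ \overline y,\ \{y,c\}\\
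\text{after round }i,\ 2\le i\le n-1: & \{a\},\ L_i,\ \overline y,\ \{y,c\}\\
\text{after round }i,\ n\le i\le 2n-3: & \dots,\ \{y\},\ K_i,\ \{y,c\}
\end{array}
\]
Here $L_2=\overline{ac}$ shrinks by one agent per round to $L_{n-1}=\{y\}$.
From then on, $\{a\},\{y\}$ evolves as a separate pair.
The label $\overline y$ then shrinks to $K_n=\overline{yc}$, and further by one
agent per round to some $K_{2n-3}=\{z\}$.
At that time $\{y\},\{z\}$ is another pair, and $\{z\},\{y,c\}$ is the left half
of a new triple.

\begin{lemma}
All graphs used in the evolution of a triple are rooted.
\end{lemma}
\begin{proof}
Rounds $n,\dots,2n-3$ are plain. In each earlier round there are three
executions between the four displayed links.

Consider round~$1$. In the first execution, $a$ is deaf, $c$ hears $y$, and all
others hear everybody, so $a$ is a root. In the other two, everybody hears~$c$.

Consider round $i\in\{2,\dots,n-1\}$, and let $u\ne y$ be the agent removed from
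the second label; for $i=2$ it is~$c$.
In the first execution, $a$ is deaf, the agents of $L_i$ hear~$u$, and all others,
including $u$, hear everybody. So $a$ is a root.
In the other two, each agent of $L_i$ hears $u$ or~$c$, and each agent outside
$L_i$ hears~$c$. So $c$ is a root.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $v\in\IR^d$ of norm $\Delta>0$. Start from the input vectors $(0,\dots,0)$,
$(0,v,\dots,v)$, $(v,\dots,v)$, which form the pair $\{1\},\{2\}$.
Let $\rho=\rho_n$. Give weight $\rho^t$ to a pair that starts at time~$t$, and
weight $\rho^{t-(n-3)}$ to a triple that starts at time~$t$.
A pair has the same weight as the triple it turns into.
A triple produces two pairs after $n-1$ rounds, and two pairs and a triple after
$2n-3$ rounds. By~\eqref{eq:rho}, their weights add up to its own.

At each end of a piece, the value of the deaf agent has a limit. Call the distance
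between these two limits the \emph{spread} of the piece.
The first pair has spread $\Delta$ by validity.
By the triangle inequality, there is an infinite sequence of pieces, each produced
by its predecessor, with spread at least $\Delta$ times the weight.

When a pair starts, both limits belong to the valency of its middle configuration.
When a triple starts, the valencies at the two ends of the link $\{y,c\}$ each
contain one of the limits. They also intersect, since $c$ can be made deaf forever.
So each piece of the sequence, starting at time $t$, has a configuration $C_t$ with
$\delta(C_t)\ge\Delta\rho^t/2$.
If the sequence contains infinitely many pairs, their middle configurations lie on
one execution. Otherwise it eventually keeps the same link $\{y,c\}$, and one of the
two executions at its ends contains infinitely many such~$C_t$.
In both cases the contraction rate is at least~$\rho$.

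Finally, with $x=\rho^{n-2}$, equation~\eqref{eq:rho} reads $(2+\rho)x^2+2x^3=1$.
Thus $x>1/2$, and $x=\frac12\bigl(1+\frac{1-\rho}9\bigr)+O(n^{-2})$.
Taking logarithms gives the stated expansion. \qed

\section{Upper Bound for Rooted Model: A Potential for Chains}

\begin{theorem}\label{thm:upper}
For every $\gamma>0$ there is an $n_0$ such that, for all $n\ge n_0$ and $d\ge1$,
some asymptotic consensus algorithm for the rooted model, using identifiers and
knowledge of~$n$, has contraction rate at most $2^{-1/(n-7/4+\gamma)}$.
\end{theorem}

We derive the theorem from the following bound on the length of chains.

\begin{lemma}\label{lem:long}
For every $\gamma>0$ and all sufficiently large~$n$, there is an $\alpha>0$ such
that, for all~$T$, every chain of $T$-round executions from all inputs~$0$ to all
inputs~$1$ has at least $\alpha\,2^{T/(n-7/4+\gamma)}$ links.
\end{lemma}

\subsection{From Chains to Algorithms}\label{sec:alg}

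\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:long} with $\gamma/2$, take $T$ large, and set
$L=\alpha\,2^{T/(n-7/4+\gamma/2)}-1$.
Consider the finite graph of all views at time~$T$ with binary inputs, in which two
views are adjacent if they occur in a common execution.
Let $V_0$ and $V_1$ be the sets of views that contain only inputs $0$ and only
inputs~$1$. Each such view occurs in an execution with unanimous inputs.
A path of length $l$ from $V_0$ to $V_1$ thus gives a chain with $l+1$ links, so
$l\ge L$.
Hence the function $f(v)=\min\{1,\operatorname{dist}(v,V_0)/L\}$ is $0$ on $V_0$,
is $1$ on $V_1$, and varies by at most $1/L$ within an execution.

The algorithm repeats the following phase. Let $x_1,\dots,x_n$ be the values at its
start. Agents relay all the $x_i$ they know throughout the phase.
\begin{enumerate}
\item Wait $n^2$ rounds. Then, for each $i$, record a bit saying whether $x_i$ is
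known.
\item For each $i$ in parallel, exchange views for $T$ rounds with these bits as
inputs. Let $f_i$ be the value of $f$ at the resulting view.
\item Adopt the value $\sum_if_ix_i/\sum_if_i$.
\end{enumerate}
Some agent $i$ is a root in at least $n$ of the first $n^2$ rounds. Each of these
rounds spreads $x_i$ further until everybody knows it. So all agents have $f_i=1$
for this~$i$.
An agent with $f_j>0$ has heard from an agent whose $j$th bit is~$1$, and so
knows~$x_j$. Step~3 is therefore a well-defined convex combination.

The normalized weight vectors of two agents are at $\ell_1$-distance at most $2n/L$.
Thus a phase multiplies the diameter of the values by at most $2n/L$.
Every reachable limit lies in the convex hull of the values at the start of the
current phase. The contraction rate is hence at most $(2n/L)^{1/(n^2+T)}$, which is
below the claimed bound for large~$T$.
\end{proof}

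\subsection{Covers and Prices}

To prove Lemma~\ref{lem:long}, we go backward in time and merge links into longer
and longer intervals. Each interval has a price. The total price shrinks at the
desired rate if every interval with a break receives a small loan in each round.
We then show that almost all loans can be repaid.

Fix $\kappa\in(0,1/10)$ and put
\[
\theta=\tfrac12-\kappa,\qquad k=\lceil\kappa^{-2}\rceil,\qquad
\beta=\min\{\kappa/4,\,3^{-k}\}.
\]
From now on $n$ is large in terms of~$\kappa$. Constants in $O(\cdot)$ are absolute,
those in $O_\kappa(\cdot)$ may depend on $\kappa$, and $o(\cdot)$ refers to
$n\to\infty$ with $\kappa$ fixed, uniformly over chains.
Define $g(0)=0$ and
\[
g(i)=(1+2\kappa\eta)\lambda^{i-1}-1+\theta\eta\qquad(1\le i\le n-1),
\]
where $\lambda=1+\eta>1$ is determined by $g(n-1)=1$.
Taking logarithms in this condition gives
\begin{equation}\label{eq:lambda}
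1/\log_2\lambda=n-\tfrac74+\tfrac32\kappa+O(1/n),
\end{equation}
so $n\eta\to\ln2$. Moreover $g(1)=(1-\theta)\eta$, and for $i\ge2$,
\begin{equation}\label{eq:rec}
g(i)-g(i-1)\ge\eta,\qquad 1+g(i)=\lambda\bigl(1+g(i-1)\bigr)-\theta\eta^2 .
\end{equation}

Take a chain as in Lemma~\ref{lem:long}, with $m$ links, and concatenate twelve
copies of it in alternating directions.
A \emph{cover} at time~$t$ partitions the links into intervals $I$ with
$U_t(I)\neq\emptyset$, called \emph{windows}.
The \emph{price} of a window is $g(|D_t(I)|)$.
A \emph{run} is a sequence of consecutive windows, and its price is the sum of
their prices. The \emph{potential} $\Phi_t$ is the total price of the cover
minus~$1$.

Every copy has $D_t=[n]$, so a window meets at most two copies.
The sizes $|D_t(I)|$ therefore sum to at least $6n$.
Since $g(i)\ge i\eta/2$, every cover has $\Phi_t\ge3n\eta-1\ge1$.
At time $T$ we use the cover by single links, for which $\Phi_T\le12m$.

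\medskip\noindent
{\bf Processing a round.}
We process the rounds in the order $T,T-1,\dots,1$.
In round~$t$ we choose disjoint runs of the cover at time~$t$, called
\emph{blocks}, that contain all breaks.
The possibly empty runs between the blocks and at the two ends are the \emph{gaps}.
To obtain the cover at time $t-1$, turn each block into one window.
Also turn a gap into one window if this lowers its price at time $t-1$; this is
allowed by Lemma~\ref{lem:break}(i).

We write $p$ and $p'$ for prices before and after processing the round.
Every gap $Q$ has $p'(Q)\le\min\{1,p(Q)\}$.
Its \emph{deficit} is $e(Q)=1-p'(Q)$ and its \emph{loss} is $\ell(Q)=p(Q)-p'(Q)$.

The blocks are chosen in three steps.
\begin{enumerate}
\item Call a run \emph{mergeable} if its union has $U_{t-1}\ne\emptyset$.
Choose a maximal family of disjoint mergeable runs of price at least $1+\beta$.
These are the \emph{large} blocks. By maximality,
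\begin{equation}\label{eq:max}
\text{every mergeable run that avoids the large blocks has price less than }1+\beta.
\end{equation}
Runs without a break are mergeable.
\item Let $R$ be a gap of round $t+1$. An end of $R$ is \emph{open} if the windows
beyond it, up to but excluding the first one that contains a break or lies in a large
block, have total price at most $2\beta$. Let $h\in\{0,1,2\}$ count the open ends.
If $R$ contains a break, avoids the large blocks, and satisfies $e(R)<h\theta\eta$,
make it a \emph{recycled} block.
\item Every remaining window $X$ with a break is a block. It is \emph{thin} if
$|D_t(X)|=1$, and \emph{ordinary} if $|D_t(X)|\ge2$.
\end{enumerate}
By Lemma~\ref{lem:break}(ii) and~(iii), a thin block and its two gaps form a
mergeable run. Hence
\begin{equation}\label{eq:thin}
p(Q)+p(Q')<1+\beta\quad\text{for the gaps $Q,Q'$ next to a thin block.}
\end{equation}

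\medskip\noindent
{\bf The balance of a round.}
There is one more gap than there are blocks, so
\[
\Phi_t-\lambda\Phi_{t-1}
=\sum_{\text{blocks }X}\bigl[1+p(X)-\lambda(1+p'(X))\bigr]
+\sum_{\text{gaps }Q}\bigl[\eta e(Q)+\ell(Q)\bigr].
\]
We modify these terms as follows, calling a gap \emph{light} if $p(Q)\le2\beta$.
\begin{itemize}
\item A recycled block takes $\theta\eta+\theta\eta^2$ from the gap at each of its
open ends. These gaps are light.
\item A thin block takes $\theta\eta$ from an adjacent light gap if there is one.
Otherwise it takes $\theta\eta$ in total from its two gaps, in proportion to their
deficits.
\item An ordinary block receives a \emph{loan} of $\theta\eta^2$.
\end{itemize}
The modified terms are the \emph{surpluses}. What remains of $\eta e(Q)$ is the
\emph{reserve} of~$Q$. If $S_t$ is the total surplus and $b_t$ the number of ordinary
blocks, then
\begin{equation}\label{eq:balance}
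\Phi_t-\lambda\Phi_{t-1}=S_t-\theta\eta^2b_t .
\end{equation}

\begin{lemma}\label{lem:surplus}
All surpluses are nonnegative. More precisely:
\begin{enumerate}
\item[(i)] A large block $Z$ has surplus at least $\beta p(Z)/2$.
\item[(ii)] A recycled block $R$ with $h$ open ends has surplus at least
$h\theta\eta-e(R)$.
\item[(iii)] An ordinary block with $p'=0$ has surplus at least $\lambda\theta\eta$.
\item[(iv)] A gap $Q$ has reserve at least $\kappa\eta e(Q)$, and at least
$\eta\min\{e(Q),\eta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The term of a large block is at least $p(Z)-1-2\eta$, which gives (i).
A recycled block has $p=1-e(R)$, and $p'\le g(n-2)$ by Lemma~\ref{lem:break}.
By~\eqref{eq:rec} its term is at least $-e(R)-\theta\eta^2$. Since $h\geq1$, this
gives (ii).
The term of a thin block is $-\theta\eta$.
The term of an ordinary block is at least $-\theta\eta^2$, and at least
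$\lambda g(1)-\theta\eta^2$ if $p'=0$.

A light gap has $e\ge1-2\beta$ and gives away at most
$2\theta\eta(1+\eta)\le(1-\kappa)\eta e$.
If a thin block takes from two gaps that are not light, then by~\eqref{eq:thin} each
has deficit above $\beta$, and their deficits sum to more than $1-\beta$.
So a gap that is not light gives away at most
$2\theta\eta e/(1-\beta)\le(1-\kappa)\eta e$.
Gaps with $e\le\beta$ give nothing. As $\kappa\beta\ge\eta$, (iv) follows.
\end{proof}

\subsection{Epochs}

As long as $S_t\ge\theta\eta^2b_t$, the potential shrinks by the factor $\lambda$ in
each round. Suppose this fails in a round $t_0+1$ with $b$ blocks.
By Lemma~\ref{lem:surplus}(iv), the deficits of that round sum to at most
$\eta b/\kappa$. Its gaps have total price $b+1-\sum e\le\Phi_{t_0}+1$, so
$b\le2\Phi_{t_0}$.

We then \emph{reset}: we turn each nonempty gap into a single window at time~$t_0$,
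and update the deficits and $\Phi_{t_0}$.
No deficit increases, and the potential grows by a factor of at most
$1+2\eta/\kappa$. The cover now has $N\le5\Phi_{t_0}$ windows.
The next $kn$ rounds to be processed form an \emph{epoch}, during which we do not
reset.

Give round $s$ of the epoch the weight $w_s=\lambda^{t_0-s}\in[1,3^k]$.
By~\eqref{eq:balance},
\begin{equation}\label{eq:epoch}
\Phi_{t_0}-\lambda^{kn}\Phi_{t_0-kn}=\sum_sw_s\,(S_s-\theta\eta^2b_s).
\end{equation}
The weighted loans total $O_\kappa(\eta N)$. Our goal is the following estimate,
whose constant does not depend on the length of the epoch.

\begin{lemma}\label{lem:epoch}
Every epoch satisfies $\lambda^{kn}\Phi_{t_0-kn}\le(1+O(\eta))\,\Phi_{t_0}$.
\end{lemma}

This is immediate if the surpluses exceed the weighted loans. We may therefore assume
\begin{equation}\label{eq:small}
\sum_sS_s=O_\kappa(\eta N),\qquad\text{and hence}\qquad
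\sum_s\sum_Qe(Q)=O_\kappa(N).
\end{equation}
We first show that most gaps then consist essentially of one window.

\begin{lemma}\label{lem:dominant}
Under~\eqref{eq:small}, all but $o(nN)$ gaps of the epoch contain, after their round
is processed, a window of price at least $1-\beta/2$.
\end{lemma}
\begin{proof}
Let $W_s$ be the sum, over the gaps of round~$s$, of $1$ minus the largest price of a
window in the gap after processing. An empty gap contributes~$1$.
After the reset, $W_{t_0+1}=o(N)$.
Call a round \emph{calm} if its deficits sum to at most $N/\sqrt n$.
Only $O_\kappa(\sqrt n)$ rounds of the epoch are not calm.
It suffices to show that
\[
W_s=o(N),\quad t\text{ calm},\quad s-n/100\le t<s
\qquad\Longrightarrow\qquad W_t=o(N),
\]
because every calm round is reached by $O(k)$ such steps.

Choose $\xi\to0$ so slowly that $W_s$ and $N/\sqrt n$ are $o(\xi N)$.
Call the gaps and blocks of round $s$ \emph{initial}, and the windows at time $t-1$
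\emph{final}.
An \emph{anchor} is a window at time $s-1$ that lies in an initial gap and has price
at least $1-\xi$. The rest of that gap has price at most~$\xi$.
Only $o(N)$ initial gaps have no anchor.

Each new window costs at most as much as the windows it is formed from.
For a recycled block, this holds because $p>1-\eta\ge g(n-2)$.
Define the \emph{waste} of a new window as the decrease in price if it lies in a gap,
and as the excess of the decrease over $2\eta$, if any, if it is a block.
The total waste is at most the total surplus, which is $o(\xi N)$.
Call a final window, or a gap of round~$t$, \emph{wasteful} if the waste inside it in
rounds $s-1,\dots,t$ exceeds~$\xi$.
Inside one that is not wasteful, the price decreases of the window containing a given
link add up to at most $2\eta n/100+\xi\le1/50$.

We discard a gap $Q$ of round $t$ in the following cases, each of which removes $o(N)$
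further gaps.
\begin{itemize}
\item $Q$ is wasteful or $e(Q)>\xi$.
\item An initial gap without anchor intersects $Q$ or is adjacent to an initial block
in~$Q$. An initial gap has price at most $1$, so it contains at most one remaining
$Q$. It thus causes at most five discards.
\item $Q$ contains an initial block $X$, with anchors $P,P'$ in its two initial gaps,
and the final window of $P$ or $P'$ is wasteful. That window is outside $Q$, and $X$
is the initial block nearest to it on one side. It thus causes at most two discards.
\item For such $X,P,P'$, more than $\xi n$ rounds have a gap of deficit at least $1/2$
between $P$ and~$P'$. By~\eqref{eq:small}, this happens for $O_\kappa(N/(\xi n))$
blocks~$X$.
\end{itemize}

Let $Q$ be a remaining gap. The window of any anchor in $Q$ keeps a price above $0.97$.
Two such windows can neither merge, as $Q$ is not wasteful, nor stay separate, as
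$p'(Q)\le1$. So $Q$ has at most one anchor.
Apart from windows of total price at most $3\xi$, it therefore consisted at time $s-1$
either of one initial block, or of an anchor $P$ and at most two initial blocks, one on
each side of~$P$.

In the second case, let $X$ be one of these blocks. We claim that its final window
contains $P$ or has price at most $10\xi$.
Suppose not, and let $P'\not\subseteq Q$ be the anchor on the other side of~$X$.
The windows of $P$, $X$, and $P'$ are distinct throughout.
The price of the window of $X$ always lies between $8\xi$ and $0.05$: it can gain at
most $2\xi$ by merging, it loses at most $1/50$, and it ends below $0.03$.

Consider a round after which the windows of both anchors still have price above
$1-8\xi$. No gap of this round contains the window of $X$ together with one of them.
So if one of them lies in a block, the next gap in the direction of $X$ lies between
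them and has deficit at least $1/2$. This happens at most $\xi n$ times.
Up to and including the first round that violates the bound, each of the two windows
thus loses at most $2\eta(\xi n+1)+\xi\le3\xi$. Hence the bound is never violated.
But then $p'(Q)>1$, a contradiction.

Every remaining gap therefore contains a final window of price at least $1-24\xi$.
This gives $W_t=o(N)$.
\end{proof}

\subsection{Repaying the Loans}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We pay the weighted loans in~\eqref{eq:epoch} out of the weighted surpluses, leaving
a total of $O(\eta\Phi_{t_0})$ unpaid.

\medskip\noindent
\emph{Budgets.}
Let $Q=Q_s$ be a nonempty gap of round~$s$. If $Q_{r+1}$ meets no block of round~$r$,
it lies in a gap $Q_r$ of that round, its \emph{successor}.
Let $Q_s\subseteq\dots\subseteq Q_u$ be the maximal such sequence in the epoch.
Let $\sigma$ be the surplus of $Q_u$ as a block if it is recycled in round $u-1$ of the
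epoch, and $\sigma=0$ otherwise. The \emph{budget} of $Q$ is
\begin{equation}\label{eq:budget}
B(Q)=e(Q)+\sum_{r=u}^{s-1}\ell(Q_r)+\sigma
=e(Q_u)+\sigma+\sum_{r=u}^{s-1}p(Q_r\setminus Q_{r+1}).
\end{equation}
The two expressions agree because
$e(Q_{r+1})+\ell(Q_r)=e(Q_r)+p(Q_r\setminus Q_{r+1})$. An empty gap has budget~$1$.

We claim that all gaps $Q$ of all rounds $s$ can simultaneously be given
$w_s\eta\min\{B(Q),\eta\}$.
The reserve of $Q$ supplies $w_s\eta\min\{e(Q),\eta\}$, which uses at most $\eta^2$ of
that reserve.
Since $\sum_{s>r}w_s\le w_r/\eta$, a loss or recycled surplus $x$ in round $r$ can
supply $w_s\eta x$ to one gap of each round $s>r$.
Let $Q$ draw on the items $\ell(Q_{s-1}),\dots,\ell(Q_u),\sigma$ in this order, and stop
once their sum with $e(Q)$ reaches~$\eta$.
If it draws on an item of round~$r$, then $e(Q_{r+1})<\eta$.
By~\eqref{eq:max}, two different gaps with deficit below $\eta$ cannot have the same
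successor. So two gaps of one round never draw on the same item, which proves the claim.

\medskip\noindent
\emph{Assigning the loans.}
Let $X$ be an ordinary block of round~$s$, with adjacent gaps $Q,Q'$.
If one of them has budget at least $\eta$, it pays the loan. It can do so for both of
its neighbors, as $2\theta<1$.

Assume now that both budgets are below~$\eta$. Then all successors have deficit
below~$\eta$.
If $Q$ or $Q'$ is an exception in Lemma~\ref{lem:dominant}, the loan stays unpaid;
these loans total $o(\eta N)$.
Otherwise, since the losses sum to less than $\eta$, every successor contains a window
of price at least $1-\beta$.

Continue processing as long as $X$ remains an ordinary block and both gaps have
successors. If this lasts to the end of the epoch, the loan stays unpaid.
The last round has at most $4\Phi_{t_0-kn}$ gaps of deficit below $\eta$, and so at most
that many such blocks~$X$. Each owes at most $\eta\lambda^{kn}$.
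These loans total $O(\eta\Phi_{t_0})$, because~\eqref{eq:epoch} gives
$\lambda^{kn}\Phi_{t_0-kn}\le2\Phi_{t_0}$.

Otherwise, let $t<s$ be the first processed round in which the condition fails, and let
$R\supseteq Q$ and $R'\supseteq Q'$ be the gaps next to $X$ in round $t+1$.
The weighted loans of $X$ in rounds $s>t$ total at most $\theta\eta w_t$.
We use the first of the following cases that applies. Breaks and prices $p$ refer to
round~$t$.

\smallskip\noindent
\emph{Case 1: $p(X)=0$.}
The surplus of $X$ in round $t+1$ pays, by Lemma~\ref{lem:surplus}(iii).

\smallskip\noindent
\emph{Case 2: $R\cup X\cup R'$ meets a large block $Z$.}
Since $R$ and $R'$ have price above $1/2$, at most $2p(Z)+4$ blocks $X$ are in this
situation for a given~$Z$. Its surplus pays for all of them, by
Lemma~\ref{lem:surplus}(i).

\smallskip\noindent
\emph{Case 3: $X$ and one of the two gaps, say $R$, contain no break.}
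Charge the loan to~$Q$. Here $X$ joins the successor of~$R$, and contributes at least
$g(1)\ge\theta\eta$ to the last sum in~\eqref{eq:budget}.

\smallskip\noindent
\emph{Case 4: one of the two gaps, say $R$, contains a break, and its end at $X$ is open.}
Charge the loan to~$Q$. Here $R=Q_u$, and $R$ avoids the large blocks.
If $R$ has $h$ open ends, then $e(R)+\sigma\ge h\theta\eta$. This follows from
Lemma~\ref{lem:surplus}(ii) if $R$ is recycled, and from the recycling rule if it is not.

\smallskip
In Cases 3 and~4, each neighbor that charges $Q$ thus accounts for a separate amount
$\theta\eta$ of $B(Q)$. So $Q$ can pay these loans.

\smallskip\noindent
\emph{Case 5: none of the above.}
Suppose $X$ contained a break. Then the ends of $R$ and $R'$ at $X$ would be open, so
neither gap would contain a break. Both would have successors, and $X$ would be thin by
the choice of~$t$. This contradicts~\eqref{eq:thin}.
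So $X$ contains no break, both $R$ and $R'$ contain breaks, and neither has an open end
at~$X$.

Let $A$ consist of the windows of $R$ strictly between $X$ and the nearest window with a
break, and define $A'\subseteq R'$ likewise.
As the ends are not open, and by~\eqref{eq:max},
\[
p(A\cup X)>2\beta,\qquad p(X\cup A')>2\beta,\qquad p(A\cup X\cup A')<1+\beta .
\]
Hence the window $P\subseteq R$ of price at least $1-\beta$ is not in~$A$.
So $p(A)\le\beta$, and likewise $p(A')\le\beta$.
Let $F\subseteq A\cup X\cup A'$ be the gap of round $t$ that contains~$X$.

No block takes anything from~$F$.
Indeed, its neighbor on the side of $R$ is either $R$ itself, whose end there is not
open, or a window $Y\subseteq R$. If $Y$ is thin, then $F\supseteq A\cup X$ is not light.
By~\eqref{eq:thin}, the other gap of $Y$ cannot contain~$P$. It thus lies between $Y$
and $P$ and is light, so $Y$ takes from that gap. The side of $R'$ is symmetric.

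Put $\mu=1-p(X)$. The unused reserve of $F$ is then at least $\eta(\mu-2\beta-\eta)$,
and $X$ is the only block of round $t+1$ in~$F$.
Suppose $X$ was ordinary in rounds $t+1,\dots,t+q$.
Each of these rounds divided the quantity $1+p-\theta\eta$ of $X$ by at least $\lambda$,
so $2-\mu-\theta\eta\le2\lambda^{-q}$. The weighted loans of these rounds are therefore
\[
w_t\theta\eta(1-\lambda^{-q})\le w_t\eta(\mu+\eta)/4 .
\]
If $\mu\ge4\beta$, the reserve of $F$ pays them.

If $\mu<4\beta$, they stay unpaid. By~\eqref{eq:rec}, a window is an ordinary block in at
most $4\beta/\eta$ rounds that leave its price above $1-4\beta$.
Windows change only by merging, so at most $2N$ different ones occur in the epoch.
These loans thus total at most
$2N\cdot(4\beta/\eta)\cdot3^k\theta\eta^2\le4\eta N$.

\smallskip
Altogether $O(\eta\Phi_{t_0})$ stays unpaid, and~\eqref{eq:epoch} gives the lemma.
\end{proof}

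\subsection{Proof of Lemma~\ref{lem:long}}

Follow the quantity $\lambda^{T-t}\Phi_t$ as $t$ decreases.
A round outside the epochs does not increase it, unless it triggers a reset.
Such a round, its reset, and the following epoch together multiply it by at most
$1+O(\eta/\kappa)$, by Lemma~\ref{lem:epoch}.
A last epoch that is cut short at time $0$ contributes, with its reset, a factor of at
most~$2$, since its weighted loans total $O_\kappa(\eta N)$. Hence
\[
\lambda^T\le\lambda^T\Phi_0\le2\,\bigl(1+O(\eta/\kappa)\bigr)^{T/(kn)}\cdot12m .
\]
As $k\ge\kappa^{-2}$, we get $m\ge\Lambda^T/24$ with
$\ln\Lambda=(1-O(\kappa/n))\ln\lambda$.
By~\eqref{eq:lambda}, $1/\log_2\Lambda\le n-7/4+O(\kappa)$ for large~$n$.
It remains to choose $\kappa$ small in terms of~$\gamma$. \qed

\section{Approximate Consensus}

In approximate consensus, the agents are given $\varepsilon>0$ and a bound
$\Delta\ge\varepsilon$ on the diameter of the inputs.
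Each agent must decide on a point in the convex hull of the inputs, and any two
decisions must be at most $\varepsilon$ apart.

\begin{theorem}\label{thm:approx}
Consider the rooted model in any dimension.
\begin{enumerate}
\item[(i)] For $n\ge4$, every algorithm has worst-case decision time at least
$\log_{1/\rho_n}(\Delta/\varepsilon)-O(n)$.
\item[(ii)] For $\gamma>0$ and $n\ge n_0(\gamma)$, an algorithm using identifiers and
knowledge of $n$ decides within $(n-7/4+\gamma)\log_2(\Delta/\varepsilon)+O(n^2)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take the chain of Section~\ref{sec:lower} at time~$T$.
Each current piece has at most seven links. Its weight, less that of the pairs it has
already released, is at least $\rho_n^{T+2n}$, and these amounts sum to~$1$.
So the chain has at most $7\rho_n^{-T-2n}$ links.
If all agents decide by time $T$, consecutive executions share a decision.
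Thus $\Delta\le7\varepsilon\rho_n^{-T-2n}$, which gives the bound.

For (ii), run one phase of the algorithm of Section~\ref{sec:alg}, with the least $T$
for which $L\ge2n\Delta/\varepsilon$. The proof of Lemma~\ref{lem:long} allows
$\alpha=1/24$.
\end{proof}

\section{Conclusions}

For large $n$, a bit of precision in the rooted model costs between $n-17/9-o(1)$ and
$n-7/4+o(1)$ rounds, in every dimension.
So neither the lower bound of~\cite{FNS} nor the amortized midpoint algorithm gives the
correct additive constant.
The exact constant remains open, as does the question whether our upper bound can be
reached with short messages or without identifiers.

\end{document}
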